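# The Probability That a Random ReLU Neural Network Is Nonnegative

Claude

*Autonomous unpublished manuscript*

## Abstract

The Poisson-type random ReLU networks of Parhi, Bohra, El Biari, Pourya, and Unser vanish at the origin together with their gradient. We ask how likely it is that this imposed critical point is a global minimum on a given convex domain. We prove that, for every input dimension $d$ and every centered weight law of finite variance, the probability is asymptotic to $CR^{-d/2}$, where $R$ is the expected width. The constant $C$ is the product of a factor that depends only on the weights and a factor that depends only on the domain. When the negative weights have a heavy tail of index $\alpha\in(1,2)$ and the positive weights have a finite $\alpha$th moment, the exponent becomes $d(1-1/\alpha)$. We also show that the network conditioned to be nonnegative has a local limit that does not depend on the domain. These results extend Sinai's persistence law for integrated random walks to non-Gaussian fields in any dimension.

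## 1 Introduction

A shallow ReLU network that vanishes near the origin can be written as

$$s_{\rm ReLU}(x)=\sum_k v_k\,(u_k\cdot x-t_k)_+,\qquad x\in\mathbb R^d,\tag{1}$$

with $u_k\in\mathbb S^{d-1}$, $t_k>0$, and $v_k\in\mathbb R$. Parhi et al. (2025) study the random network in which the activation thresholds $\{u_k\cdot x=t_k\}$ form an isotropic Poisson hyperplane process of rate $\lambda$ and the weights $v_k$ are i.i.d. with law $\mathbb P_V$. They call it the *ReLU process*, and characterize it by a stochastic differential equation with boundary conditions $s_{\rm ReLU}(0)=0$ and $\nabla s_{\rm ReLU}(0)=0$. Its expected width on the unit ball is $R=2\lambda|\mathbb S^{d-1}|$.

The boundary conditions make the origin a critical point. We determine the probability that it is a global minimum on a convex body $\Omega$ containing it in its interior. By stationarity, this is also the probability that the tangent plane at a given input $z$ lies below the network on $z+\Omega$.

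The obvious sufficient condition, that all weights be positive, is exponentially unlikely. We show that nonnegativity is only polynomially unlikely: for centered weights of finite variance,

$$\mathbb P(s_{\rm ReLU}\ge0\text{ on }\Omega)\sim C\,R^{-d/2}\qquad(R\to\infty).\tag{2}$$

The exponent has a simple explanation. As a skip connection $-p\cdot x$ varies, the minimizer of the network moves among about $R^d$ vertices. The relevant slopes $p$ fill a volume of order $R^{d/2}$, and a vertex that is ever the minimizer accounts for a volume of order one. So a fraction $R^{-d/2}$ of the vertices should be global minimizers for some slope.

### 1.1 Contributions

**Minimizers of Random ReLU Networks.** In Section 3, we derive an identity for the network seen from its minimizers. It yields the exact asymptotics of the probability that the network plus an explicit random cone is nonnegative.

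**The Probability of Nonnegativity.** In Section 4, we remove the cone. This proves (2) and its heavy-tailed counterpart, and shows that the constant factorizes.

**The Conditioned Network.** Also in Section 4, we construct the ReLU process conditioned to be nonnegative on all of $\mathbb R^d$. We further obtain the asymptotic expected volume of the set on which a wide network equals its convex envelope.

### 1.2 Related Work

For $d=1$, the two halves of (1) are independent integrated compound Poisson processes. The link between univariate random networks and integrated random walks was noted by Chen et al. (2018). Sinai (1992) proved that the integrated simple random walk keeps its sign for $n$ steps with probability of order $n^{-1/4}$. Aurzada and Dereich (2013) obtained this exponent for walks and Lévy processes with exponential moments.

Dembo et al. (2013) obtained the sharp order for all centered walks of finite variance, and the exponent $(1-1/\alpha)/2$ for certain heavy-tailed walks that are bounded on one side. Denisov and Wachtel (2015) proved exact asymptotics under $2+\delta$ moments. Profeta and Simon (2015) found the exponent for integrated stable processes.

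For fields on $\mathbb R^d$, persistence exponents are known for fractional Brownian motion with Hurst index below one (Molchan, 2017b). Those results are Gaussian and logarithmic in precision. For the ReLU process with $d\ge2$, we know of no earlier determination even of the exponent.

The closest work in method is that of Dembo et al. (2013). We borrow their idea of adding a linear function and integrating over its slope, and their device of bounding a supremum in terms of itself. A related argument with convex minorants appears in Molchan (2017a). The proof of Dembo et al. splits the path at its extremum into two independent pieces. This is impossible for $d\ge2$, where every threshold is unbounded. We instead split the neurons according to their distance from the minimizer. Our last step adapts a classical uniqueness argument for Gibbs measures (Georgii, 2011, Section 8.3).

## 2 Poisson Processes of Neurons

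We write $B_r$ for the closed ball of radius $r$ about the origin, $|D|$ for the volume of $D$, and $\sigma$ for the uniform probability measure on $\mathbb S^{d-1}$. Let $\eta$ be a Poisson process of *neurons* $(u,t,v)$ on $\mathbb S^{d-1}\times(0,\infty)\times\mathbb R$ with intensity $\sigma\otimes dt\otimes\mathbb P_V$, and set

$$s(x)=\sum_{(u,t,v)\in\eta}v\,(u\cdot x-t)_+ .$$

The sum restricted to $\ell<t\le\ell'$ is denoted by $s_{\ell,\ell'}$. It vanishes on $B_\ell$.

The kernel of Parhi et al. (2025) equals $(u\cdot x-t)_+$ for $t>0$ and is even in $(u,t)$. Hence $s_{\rm ReLU}$ has the law of $R^{-1}s(R\,\cdot)$, and

$$\mathbb P(s_{\rm ReLU}\ge0\text{ on }\Omega)=\mathbb P(s\ge0\text{ on }R\Omega).$$

Almost surely, no point lies on more than $d$ thresholds, and the thresholds through any point have linearly independent normals. A point on $d$ thresholds is a *vertex*.

To *recenter* at $y$, discard the neurons whose thresholds contain $y$. Replace each remaining neuron by $(u,t-u\cdot y,v)$ if $t>u\cdot y$, and by $(-u,u\cdot y-t,v)$ otherwise. Call the result $\eta^y$ and its network $s^y$. For deterministic $y$, this map preserves the intensity, so $\eta^y$ has the law of $\eta$. Moreover, almost surely,

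$$s^y(x)=s(y+x)-s(y)-\nabla s(y)\cdot x.\tag{3}$$

We use the following standard results. Items 1–3 can be found in Last and Penrose (2017, Chapters 3, 4, and 20). Item 4 is Dudley's inequality combined with the entropy bound for VC classes (Vershynin, 2018, Chapter 8).

**Proposition 1.** *Let $\chi$ be a Poisson process with $\sigma$-finite intensity $\mu$.*

1. *(Mecke formula.) For $G\ge0$, summing over ordered tuples of distinct points,*
$$\mathbb E\sum_{z_1,\dots,z_k\in\chi}G(z_1,\dots,z_k,\chi\setminus\{z_1,\dots,z_k\})=\int\mathbb E\,G(z_1,\dots,z_k,\chi)\,d\mu^k .$$
2. *If $h\ge0$ and $h-1\in L^1(\mu)$, then $\mathbb E\prod_{z\in\chi}h(z)=\exp\int(h-1)\,d\mu$. The normalized product is the density of the Poisson law of intensity $h\mu$ with respect to the law of $\chi$.*
3. *(Harris inequality.) Two events are positively correlated if both are preserved by adding points in a set $S$ and by deleting points outside $S$.*
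4. *Let $\mathcal S$ be a class of sets of finite VC dimension and let $\epsilon_k$ be independent uniform signs. For fixed points $z_k$, reals $b_k$, and $q\ge1$,*
$$\mathbb E\sup_{S\in\mathcal S}\Big|\sum_k\epsilon_kb_k\mathbf 1_S(z_k)\Big|^q\le C\Big(\sum_kb_k^2\Big)^{q/2},$$
*where $C$ depends only on $q$ and the VC dimension.*

## 3 Minimizers of Random ReLU Neural Networks

**Definition 2.** A law $\mathbb P_V$ with $\mathbb EV=0$ and no atom at $0$ is *$\alpha$-admissible with scale* $\tau\in(0,\infty)$ if either

1. $\alpha=2$ and $\mathbb EV^2=\tau^2$, or
2. $1<\alpha<2$, $\ \lim_{y\to\infty}y^\alpha\,\mathbb P(V<-y)=\tau^\alpha$, and $\mathbb EV_+^\alpha<\infty$.

From now on, $\mathbb P_V$ is $\alpha$-admissible, $\Omega$ is a compact convex set with $0$ in its interior, and

$$\theta=d(1-1/\alpha).$$

For a continuous function $g$ on $\mathbb R^d$, let $\mathcal M_r(g,p)$ be the set of points $y$ that minimize $x\mapsto g(x)-p\cdot x$ over $y+r\Omega$. Define

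$$N_r(g,D)=\int_{\mathbb R^d}\#\big(\mathcal M_r(g,p)\cap D\big)\,dp .$$

For almost every $p$, the set $\mathcal M_R(s,p)$ consists of vertices (see Appendix B). At a vertex $y$ with neurons $(u_i,t_i,v_i)_{i\le d}$, define $\beta\in\mathbb R^d$ by

$$p=\sum_{u\cdot y>t}vu+\sum_i\beta_iu_i .\tag{4}$$

Then $s(y+x)-s(y)-p\cdot x=\phi_{y,p}(x)+s^y(x)$, where

$$\phi_{y,p}(x)=\sum_{i=1}^d\big[(v_i-\beta_i)(u_i\cdot x)_++\beta_i(u_i\cdot x)_-\big].\tag{5}$$

Since $s^y$ vanishes near $0$, the vertex is a local minimizer exactly when $0\le\beta_i\le v_i$ for all $i$.

This motivates the *random cone* $\phi$. It is independent of $\eta$, has the form (5), and its parameters have the law proportional to

$$\det(u_1,\dots,u_d)^2\prod_{i=1}^d\mathbf 1\{0\le\beta_i\le v_i\}\,\sigma(du_i)\,d\beta_i\,\mathbb P_V(dv_i).\tag{6}$$

Note that $0\le\phi(x)\le\|x\|\sum_iv_i$. We call $(\phi,\eta)$ a *configuration* and set

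$$f=\phi+s,\qquad A_R=\{f\ge0\text{ on }R\Omega\},\qquad \varrho=\big(\mathbb EV_+/(2d)\big)^d .$$

**Proposition 3.** *For every bounded Borel set $D$ and measurable $G\ge0$,*

$$\mathbb E\int_{\mathbb R^d}\sum_{y\in\mathcal M_R(s,p)\cap D}G(\phi_{y,p},\eta^y)\,dp=\varrho\,|D|\;\mathbb E[G(\phi,\eta);A_R].\tag{7}$$

With $G=1$, this identity expresses the probability of the rare event $A_R$ through a macroscopic functional of the network, which survives in the wide limit. The rescaled networks $s(R\,\cdot)/(\tau R^{1+1/\alpha})$ converge in law to a field $X^{(\alpha)}$ whose law depends only on $\alpha$ and $d$. For $\alpha=2$, it is a multiple of the Gaussian limit of Parhi et al. (2025).

**Theorem 4.** *There is a constant $m_\alpha(\Omega)\in(0,\infty)$, depending only on $\alpha$ and $\Omega$, such that*

$$\lim_{R\to\infty}R^\theta\,\mathbb P(A_R)=\tau^d\,m_\alpha(\Omega)/\varrho .$$

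*It satisfies $m_\alpha(r\Omega)=r^{-\theta}m_\alpha(\Omega)$. If $B_1\subset\Omega$, then $m_\alpha(\Omega)=\mathbb EN_1(X^{(\alpha)},B_1)/|B_1|$.*

Both statements are proved in Appendix B, using estimates collected in Appendix A.

## 4 The Probability of Nonnegativity

The next theorem is our main result.

**Theorem 5.** *Let $d\ge1$ and let $\mathbb P_V$ be $\alpha$-admissible with scale $\tau$. The following statements hold.*

1. *There is $\gamma\in(0,1]$, depending only on $d$ and $\mathbb P_V$, such that for every $\Omega$ as above,*
$$\mathbb P(s_{\rm ReLU}\ge0\text{ on }\Omega)\sim\gamma\Big(\frac{2d\,\tau}{\mathbb EV_+}\Big)^{d}m_\alpha(\Omega)\,R^{-d(1-1/\alpha)}\qquad(R\to\infty).$$
2. *There is a law $\mathbb P^\uparrow$ on locally finite sets of neurons, independent of $\Omega$, such that*
$$\mathbb P(\eta\in E\mid s\ge0\text{ on }R\Omega)\to\mathbb P^\uparrow(E)$$
*for every event $E$ determined by the neurons whose thresholds meet a fixed ball. Under $\mathbb P^\uparrow$, almost surely, $s\ge0$ on $\mathbb R^d$ and $s(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.*

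Since $\{s\ge0\text{ on }R\Omega\}\subset A_R$, the task is to understand the configuration conditioned on $A_R$. We first use (7) in windows of every size to exclude large positive weights near a minimizer. We then show that the conditioned network is repelled from zero far from the origin. This forces every subsequential limit to be invariant under resampling of the nearby neurons, and we show that this invariance determines the limit. The details are in Appendix C.

**Remark 6.** Symmetric $\alpha$-stable laws with $1<\alpha<2$ have $\mathbb EV_+^\alpha=\infty$ and are not covered. A different exponent should be expected for them. For $d=1$, the theorem of Profeta and Simon (2015) gives their wide limit the two-sided exponent $2/(2+\alpha)$, which exceeds $1-1/\alpha$.

### 4.1 Convex Envelopes

**Corollary 7.** *Let $D$ be a compact subset of the interior of $\Omega$ with $|D|>0$. The expected volume of the set of $z\in D$ at which $s_{\rm ReLU}$ equals its convex envelope over $\Omega$ is asymptotic to*

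$$\gamma\,\tau^d\varrho^{-1}R^{-\theta}\int_Dm_\alpha(\Omega-z)\,dz .$$

*Proof.* Almost surely, the network is differentiable at a fixed $z\in D$. By (3), it equals its envelope at $z$ exactly when its recentered version is nonnegative on $\Omega-z$. Apply Theorem 5 and integrate over $z$. The convergence is dominated because all the sets $\Omega-z$ contain a common ball about the origin. ∎

## 5 Conclusion

We have determined the exact asymptotics of the probability that the critical point built into a ReLU process is a global minimum. For centered weights of finite variance, each input dimension costs a factor of the square root of the width, and the dependence on the domain is universal. The factors $\gamma$ and $m_\alpha(\Omega)$ have probabilistic descriptions, but we have no closed form for them. The exponent for symmetric stable weights in dimension $d\ge2$ remains open.

## Appendix A. Preliminary Estimates

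Dilating $\Omega$ only rescales $R$, so we assume in all appendices that $B_1\subset\Omega\subset B_b$. Constants $c,C>0$ may depend on $d$, $\mathbb P_V$, and $\Omega$. We put $a_\ell=\ell^{1/\alpha}$ and note that $\alpha\theta\le d$.

Definition 2 gives, for $y\ge1$,

$$\mathbb E\big[|V|\min(1,|V|/y)\big]\le Cy^{1-\alpha},\qquad\Phi(y):=\mathbb E\big[V_-\min(1,V_-/y)\big]\ge cy^{1-\alpha}.\tag{8}$$

Consequently, for $\ell\ge1$,

$$\ell\,\mathbb E[V^2;|V|\le2a_\ell]\le Ca_\ell^2,\qquad\ell\,\mathbb E[|V|;|V|>2a_\ell]\le Ca_\ell,\qquad\ell\,\mathbb P(|V|>2a_\ell)\le C.\tag{9}$$

At scale $\ell$, a neuron is *near* if $t\le\ell$ and *far* otherwise. A near neuron is *light* if $|v|\le2a_\ell$ and *heavy* otherwise. Let $\mathcal S$ be the class of intersections of at most three open or closed half-spaces of $\mathbb R^{d+1}$. It has finite VC dimension. Define

$$Y_\ell=\sup_{S\in\mathcal S}\Big\|\sum_{\text{light},\ (u,t)\in S}vu\Big\|,\qquad U_\ell=1+\frac{Y_\ell}{a_\ell},\qquad\Pi_\ell=\prod_{\text{heavy}}\Big(2+\frac{v_+}{a_\ell}\Big).$$

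The variables $Y_\ell$ and $\Pi_\ell$ are independent.

The gradient of a network at $x$ is the sum of $vu$ over its neurons in the half-space $\{u\cdot x>t\}$. This has two consequences.

- **(L1)** For any $\ell_0\ge0$, the light neurons with $t>\ell_0$ form a $Y_\ell$-Lipschitz network.
- **(L2)** For any $y$ and $L\in(0,\infty]$, the light neurons whose thresholds are at a distance in $(0,L]$ from $y$ form, after recentering at $y$, a $2Y_\ell$-Lipschitz network. To see this, treat the two signs of $t-u\cdot y$ separately.

Finally, let $\Sigma_\ell$ be the set of vectors (4) with $y\in B_\ell$, where the second sum runs over the at most $d$ neurons through $y$ and $0\le\beta_i\le(v_i)_+$.

**Lemma 8.** *The following bounds hold uniformly in $\ell\ge1$.*

1. *Let $h$ be the network of a Poisson process of intensity $\sigma\otimes dt|_I\otimes\nu$, where $I\subset(0,\ell]$ is an interval and $\nu\le\mathbb P_V$. Then $\mathbb E\operatorname{Lip}(h-\mathbb Eh)\le C_1a_\ell$.*
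2. *$\mathbb EU_\ell^q\le C_q$ for every $q\ge1$, and $\mathbb E\Pi_\ell^\alpha\le C$.*
3. *$|\Sigma_\ell+B_{a_\ell}|\le Ca_\ell^d\,U_\ell^d\,\Pi_\ell$.*

*Proof.* For the process in item 1, let $M(S)=\sum_{(u,t)\in S}vu$ and $Q=(\sum v^2)^{1/2}$. Let $M'$ be an independent copy of $M$. Given the union of the two processes, $M-M'$ is a sum with independent uniform signs. Jensen's inequality and Proposition 1(4), applied to each coordinate, give

$$\mathbb E\sup_{S\in\mathcal S}\|M(S)-\mathbb EM(S)\|^q\le C_q\,\mathbb EQ^q .$$

We have $Q\le(\sum_{\rm light}v^2)^{1/2}+\sum_{\rm heavy}|v|$, so $\mathbb EQ\le Ca_\ell$ by (9). This proves item 1.

Now keep only the light neurons. By (9),

$$\log\mathbb Ee^{Q^2/a_\ell^2}=\ell\,\mathbb E\big[e^{V^2/a_\ell^2}-1;|V|\le2a_\ell\big]\le C.$$

Since $\mathbb EV=0$, we also have $\|\mathbb EM(S)\|\le\ell\,\mathbb E[|V|;|V|>2a_\ell]\le Ca_\ell$. These two bounds control all moments of $U_\ell$. Next,

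$$\log\mathbb E\Pi_\ell^\alpha=\ell\,\mathbb E\big[(2+V_+/a_\ell)^\alpha-1;|V|>2a_\ell\big]\le C+C\,\mathbb EV_+^\alpha ,$$

which completes item 2.

For item 3, take a vector (4) in $\Sigma_\ell$, delete its light terms, and round each remaining $\beta_i$ down to a multiple of $a_\ell$. This moves the vector by at most $Y_\ell+2da_\ell$. Each heavy neuron is left with at most $2+v_+/a_\ell$ possible coefficients. So $\Sigma_\ell$ is covered by at most $\Pi_\ell$ balls of radius $Y_\ell+2da_\ell$. ∎

We next show that the near neurons can lift the network. Fix $J=[v_0,v_1]\subset(0,\infty)$ with $\mathbb P_V(J)>0$, and put $\varepsilon_d=1/(4\sqrt d)$. Say that a set of neurons is *$(k,\ell)$-rich* if all its weights are positive and, for each of the $2d$ signed coordinate vectors $e$, it contains at least $k$ neurons with

$$\|u-e\|\le\varepsilon_d,\qquad t\le\varepsilon_d\ell,\qquad v\in J.$$

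For every $x$, some $e$ satisfies $e\cdot x\ge4\varepsilon_d\|x\|$. Hence the network $h$ of such a set obeys

$$h\ge0\text{ everywhere},\qquad h(x)\ge2\varepsilon_dkv_0\|x\|\quad\text{for }\|x\|\ge\ell.\tag{10}$$

**Lemma 9.** *For every $A\ge1$ there is $c_A>0$ such that, for all $\ell\ge1$,*

$$\mathbb P\big(s_{0,\ell}(x)\ge Aa_\ell\|x\|\text{ for all }\|x\|\ge\ell\big)\ge c_A .$$

*Proof.* Let $\kappa\ge1$ be a constant to be chosen, and first assume $y:=a_\ell/\kappa\ge1$. Put $g(v)=\min(1,v_-/y)$. Let $\mathbb Q$ be the law of the near neurons when $\mathbb P_V$ is replaced by $(1-g)\mathbb P_V$. Then

$$\mathbb E_{\mathbb Q}\,s_{0,\ell}(x)=\Phi(y)\int_0^\ell\!\!\int(u\cdot x-t)_+\,\sigma(du)\,dt .$$

The double integral is convex in $x$, vanishes at $0$, and equals $\ell^2/(4d)$ when $\|x\|=\ell$. By (8), the mean is therefore at least $c\kappa^{\alpha-1}a_\ell\|x\|$ for $\|x\|\ge\ell$.

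Choose $\kappa$ with $c\kappa^{\alpha-1}\ge A+2C_1$. By Lemma 8(1) and Markov's inequality, the event has $\mathbb Q$-probability at least $1/2$. By Proposition 1(2) and (8),

$$\log\mathbb E\,(d\mathbb Q/d\mathbb P)^2=\ell\,\mathbb Eg(V)^2\le\ell\,\Phi(y)/y\le C\kappa^\alpha .$$

By the Cauchy–Schwarz inequality, the event has $\mathbb P$-probability at least $e^{-C\kappa^\alpha}/4$.

For $1\le\ell<\kappa^\alpha$, choose $k$ with $2\varepsilon_dkv_0\ge A\kappa$. The near neurons are $(k,\ell)$-rich with probability bounded below in this range, and (10) applies. ∎

The last estimate of this appendix concerns the far neurons. Define

$$\psi_R(\ell,K)=\mathbb P\big(s_{\ell,\infty}(x)\ge-K\|x\|\text{ on }B_R,\text{ and }v\le2a_t\text{ for every neuron with }t>\ell\big).$$

**Lemma 10.** *For all $R,\ell\ge1$ and $K\ge a_\ell$, we have $\psi_R(\ell,K)\le CK^{\alpha\theta}R^{-\theta}$.*

*Proof.* We first show that, for each $A\ge1$,

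$$\psi_R(\ell,Aa_\ell)\le C_A(\ell/R)^\theta.\tag{11}$$

We may assume $\ell\le R$. Take at least $c(R/\ell)^d$ points of $B_{R/2}$ at mutual distances at least $\ell$. Call such a point $z$ *good* if $s^z(x)\ge a_\ell\|x\|$ whenever $\ell\le\|x\|\le R$. By stationarity, Lemma 9, and the independence of near and far neurons, each point is good with probability at least $c_{A+1}\psi_R(\ell,Aa_\ell)$.

If $z\ne z'$ are both good, then (3) gives

$$(\nabla s(z')-\nabla s(z))\cdot(z'-z)=s^z(z'-z)+s^{z'}(z-z')\ge2a_\ell\|z'-z\| .$$

So the open balls of radius $a_\ell$ about the gradients at good points are disjoint. They lie in $\Sigma_R+B_{a_R}$. By Lemma 8, the expected number of good points is at most $C(a_R/a_\ell)^d$. This proves (11).

To make the dependence on $A$ polynomial, fix $R$ and set

$$\Gamma=\sup\big\{\psi_R(\ell,K)K^{-\alpha\theta}:\ \ell\ge1,\ K\ge a_\ell\big\}\le1 .$$

Given $(\ell,K)$, put $\ell'=K^\alpha\ge\ell$. On the event defining $\psi_R(\ell,K)$, every positive neuron with $\ell<t\le\ell'$ is light at scale $\ell'$. Heavy negative neurons only lower the network, so $s_{\ell,\ell'}(x)\le Y_{\ell'}\|x\|$ by (L1). Conditioning on the neurons with $t\le\ell'$ and using (11), we obtain

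$$\psi_R(\ell,K)\le\mathbb E\,\psi_R(\ell',KU_{\ell'})\le K^{\alpha\theta}\Big(C_AR^{-\theta}+\Gamma\,\mathbb E[U_{\ell'}^d;U_{\ell'}>A]\Big).$$

By Lemma 8(2), we can fix $A$ so that the last expectation is at most $1/2$ for all $\ell'$. Then $\Gamma\le C_AR^{-\theta}+\Gamma/2$, which proves the lemma. ∎

## Appendix B. Proofs of Proposition 3 and Theorem 4

Call $p$ *generic* for a continuous $g$ if distinct local minimizers of $g(x)-p\cdot x$ have distinct values. Almost every $p$ is generic. Indeed, for compact $F$, the concave function $p\mapsto\min_F(g(x)-p\cdot x)$ is differentiable almost everywhere, and the minimizer is unique wherever it is differentiable. It suffices to apply this to all unions $F$ of two closed rational balls.

For generic $p$, local minimizers are strict. Moreover, distinct points of $\mathcal M_r(g,p)$ are more than $r$ apart, because $B_1\subset\Omega$.

*Proof of Proposition 3.* If a point lies on fewer than $d$ thresholds, then $s$ is affine on a segment centered at it. So every strict local minimizer is a vertex, and the left side of (7) is a sum over unordered $d$-tuples of neurons.

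Apply the Mecke formula and substitute $t_i=u_i\cdot y$. Then change variables from $p$ to $\beta$ using (4). Each substitution has Jacobian $|\det(u_1,\dots,u_d)|$. The remaining neurons, recentered at $y$, have the law of $\eta$.

The constraints $u_i\cdot y>0$ contribute a factor $2^{-d}$, since the map $(u_i,\beta_i)\mapsto(-u_i,v_i-\beta_i)$ preserves both (5) and (6). We obtain (7) with $\varrho$ replaced by $(2^dd!)^{-1}$ times the mass of (6). Since $\int\det^2\,d\sigma^d=d!/d^d$, this constant equals $\varrho$. ∎

*Proof of Theorem 4.*

**Step 1: Two-sided bounds.** Let $R\ge1$. For generic $p$, the set $\mathcal M_R(s,p)\cap B_R$ has at most $3^d$ points, and it is empty unless $p\in\Sigma_R$. Lemma 8 gives

$$\mathbb E\big[(a_R^{-d}N_R(s,B_R))^\alpha\big]\le C.\tag{12}$$

Conversely, by Lemma 8(1) there is $A$ such that $\operatorname{Lip}(s_{R,(b+1)R})\le(A-1)a_R$ with probability at least $1/2$. By Lemma 9 and independence, with probability at least $c$,

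$$s(x)\ge a_R\|x\|\qquad\text{for }R\le\|x\|\le(b+1)R .$$

On this event, for $\|p\|<a_R$, any minimizer of $s(x)-p\cdot x$ over $B_{(b+1)R}$ lies in $\mathcal M_R(s,p)\cap B_R$. Thus $\mathbb EN_R(s,B_R)\ge ca_R^d$. By Proposition 3,

$$cR^{-\theta}\le\mathbb P(A_R)\le CR^{-\theta}.\tag{13}$$

**Step 2: The wide limit.** Put $X_R=s(R\,\cdot)/(\tau Ra_R)$. For $h(u,t)=\sum_j\xi_j(u\cdot x_j-t)_+$, the characteristic function of a Poisson sum is

$$\mathbb E\,e^{i\sum_j\xi_jX_R(x_j)}=\exp\iint R\Big(\mathbb E\,e^{iVh(u,t)/(\tau a_R)}-1\Big)\sigma(du)\,dt .$$

The function $h$ is bounded and vanishes for large $t$. By Definition 2, $V/\tau$ is in the domain of normal attraction of a centered stable law determined by $\alpha$ (Feller, 1971, Chapter XVII). So the integrand converges uniformly, and the finite-dimensional laws converge. By Lemma 8(1), the Lipschitz constants of $X_R$ on any fixed ball are tight. Hence $X_R\to X:=X^{(\alpha)}$ in law, locally uniformly.

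**Step 3: Semicontinuity.** Let $g_n\to g$ locally uniformly, let $p$ be generic for all these functions, and let $0<r<1$. We claim that

$$\limsup_n\#\big(\mathcal M_1(g_n,p)\cap B_1\big)\le\#\big(\mathcal M_1(g,p)\cap B_1\big)\le\liminf_n\#\big(\mathcal M_r(g_n,p)\cap B_{1/r}\big).\tag{14}$$

The first inequality holds because limits of points of $\mathcal M_1(g_n,p)$ belong to $\mathcal M_1(g,p)$, and separated points have distinct limits.

For the second, fix $r<r'<1$. A point $y\in\mathcal M_1(g,p)\cap B_1$ is the only minimizer of $g(x)-p\cdot x$ on $y+r'\Omega$. So the minimizers $y_n$ of $g_n(x)-p\cdot x$ on this set converge to $y$. Eventually $y_n\in B_{1/r}$ and $y_n+r\Omega\subset y+r'\Omega$, which proves the claim.

**Step 4: Convergence.** Put $m(R)=\varrho\tau^{-d}R^\theta\,\mathbb P(A_R)$. Scaling and Proposition 3 give

$$\mathbb EN_r(X_R,D)=r^{-\theta}m(rR)\,|D|.$$

Along any sequence $R_n\to\infty$, use Skorokhod's representation and integrate (14) over $p$ and the probability space. Fatou's lemma applies to the second inequality.

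For the first inequality, the reverse Fatou lemma applies on $\{\|p\|\le K\}$, because the counts are at most $3^d$. Slopes with $\|p\|>K$ contribute only when $\operatorname{Lip}(X_R|_{B_2})>K$. By (12) and Hölder's inequality, their expected contribution tends to $0$ as $K\to\infty$, uniformly in $R$. Therefore

$$\limsup_{R\to\infty}m(R)\le\frac{\mathbb EN_1(X,B_1)}{|B_1|}\le r^{-\theta-d}\liminf_{R\to\infty}m(R).$$

Let $r\uparrow1$. The limit is positive and finite by (13). Its homogeneity in $\Omega$ follows by rescaling $R$. ∎

## Appendix C. Proof of Theorem 5

Let $\pi_R$ be the law of the configuration $(\phi,\eta)$ conditioned on $A_R$. Let $\mathcal F_L$ be generated by $\phi$ and the neurons with $t\le L$. We regard the cone as $d$ further neurons with $t=0$, and define

$$T_L=\{v\le a_{\max(L,t)}\text{ for every neuron}\},\qquad W_L=\sup_{x\ne0}\frac{\phi(x)+s_{0,L}(x)}{\|x\|}.$$

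We also put $\delta(L)=\mathbb E[V_+^\alpha;V_+^\alpha>L]$, which tends to $0$ as $L\to\infty$.

**Lemma 11.** *For all $L,A\ge1$:*

1. *$\limsup_R\pi_R(T_L^c)\le C\delta(L)$;*
2. *$\limsup_R\pi_R(W_L>Aa_L)\le C\delta(L)+C/A$;*
3. *$\mathbb E_{\pi_R}[H;T_L]\le CL^\theta(\mathbb EH^2)^{1/2}$ for every $R\ge1$ and every $\mathcal F_L$-measurable $H\ge0$.*

*Proof.* **A window estimate.** Let $1\le L\le R/2$, and work at scale $\ell=2L$. Suppose that $p$ is generic, that $y\in\mathcal M_R(s,p)\cap B_L$, and that $(\phi_{y,p},\eta^y)\in T_L$. There is at most one such $y$ for a given $p$, and $p\in\Sigma_\ell$.

The threshold of a neuron $(u,t,v)$ of $\eta$ is within distance $t+L$ of $y$, so $v\le a_{t+L}$. Hence all positive near neurons are light, and all far neurons satisfy $v\le2a_t$.

The far neurons are inactive near $y$. For $x\in B_{R/2}$, dropping the heavy negative neurons and using (L2) gives

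$$0\le\phi_{y,p}(x-y)+s^y(x-y)\le(da_\ell+2Y_\ell)\|x-y\|+s_{\ell,\infty}(x).$$

Since $s_{\ell,\infty}$ vanishes on $B_\ell$ and $\|x-y\|\le2\|x\|$ outside $B_\ell$, we get

$$s_{\ell,\infty}(x)\ge-4da_\ell U_\ell\|x\|\qquad\text{on }B_{R/2}.$$

Now let $E$ be a set of configurations. Let $E'$ be an event, determined by the near neurons of $\eta$, that occurs whenever some such pair $(y,p)$ has $(\phi_{y,p},\eta^y)\in E$. Proposition 3 with $D=B_L$ and the independence of the far neurons give

$$\varrho|B_L|\,\mathbb P(A_R\cap T_L\cap E)\le\mathbb E\big[\,|\Sigma_\ell|\,\psi_{R/2}(\ell,4da_\ell U_\ell);E'\big].$$

Apply Lemma 8(3), Lemma 10, and (13). Since $a_\ell^{d+\alpha\theta}=\ell^d$, the powers of $L$ cancel, and

$$\pi_R(T_L\cap E)\le C\,\mathbb E[\Pi_\ell U_\ell^{2d};E'].\tag{15}$$

**Item 1.** Let $2\le L\le R/2$ and $E=T_{L/2}^c$. A configuration in $T_L\setminus T_{L/2}$ has a neuron with $t<L$ and $a_{L/2}<v\le a_L$. So we may take $E'$ to be the event that some near neuron of $\eta$ has weight in $(a_{L/2},a_L]$. Adding such a neuron leaves $\Pi_\ell$ unchanged and increases $U_\ell$ by at most $1$. By (15), the Mecke formula, and Lemma 8(2),

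$$\pi_R(T_L\setminus T_{L/2})\le CL\,\mathbb P(V_+^\alpha>L/2).\tag{16}$$

For the largest scales, suppose that the configuration seen from some $y\in B_R$ is not in $T_{R/4}$. Then some neuron of $\eta$ has $v_+^\alpha>\max(R/4,t-R)\ge\max(R/4,t/5)$. The expected number of such neurons is at most $5\delta(R/4)$. Proposition 3 with $D=B_R$, together with (12), (13), and Hölder's inequality, gives

$$\pi_R(T_{R/4}^c)\le C\delta(R/4)^{1-1/\alpha}\to0 .$$

Summing (16) over the scales $2^jL\le R/2$, $j\ge1$, now yields

$$\limsup_R\pi_R(T_L^c)\le C\sum_{j\ge1}2^jL\,\mathbb P(V_+^\alpha>2^{j-1}L)\le C\delta(L).$$

**Item 2.** In the setting of the window estimate, (L2) shows that the configuration seen from $y$ has $W_L\le da_\ell+2Y_\ell$. For $E=\{W_L>Aa_L\}$, we may therefore take $E'=\{U_\ell\ge cA\}$. The right side of (15) is then at most $C/A$. Combine this with item 1.

**Item 3.** On $A_R\cap T_L$, we have $s_{L,\infty}(x)\ge-(da_L+Y_L)\|x\|$ on $B_R$ by (L1), and $v\le a_t$ whenever $t>L$. Lemma 10 gives

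$$\mathbb P(A_R\cap T_L\mid\mathcal F_L)\le CL^\theta U_L^dR^{-\theta}.$$

Conclude by (13) and the Cauchy–Schwarz inequality. ∎

Next, we prove that the conditioned network is repelled from zero. Define

$$A_R^{K,L}=A_R\cap\{f(x)\ge K\|x\|\text{ for all }x\in R\Omega\text{ with }\|x\|\ge L\}.$$

**Lemma 12.** *For every $K>0$, $\ \lim_{L\to\infty}\liminf_{R\to\infty}\pi_R(A_R^{K,L})=1$.*

*Proof.* Fix $\epsilon\in(0,1)$. Add to $\eta$ an independent Poisson process of intensity

$$(m/L)\,\sigma\otimes dt|_{(0,L]}\otimes\mathbb P_V|_J .$$

Choose $k$ with $2\varepsilon_dkv_0\ge K$. The probability that the added set is $(k,L)$-rich does not depend on $L$. Fix $m$ so that it exceeds $1-\epsilon$.

Take $L$ large enough that $a_L\ge v_1$. By (10), adding a rich set maps $A_R\cap T_L$ into $A_R^{K,L}\cap T_L$. The law of the enlarged configuration has the $\mathcal F_L$-measurable density

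$$H=e^{-m\mathbb P_V(J)}(1+m/L)^n,$$

where $n$ counts the neurons with $0<t\le L$ and $v\in J$. By Lemma 11(3),

$$(1-\epsilon)\,\pi_R(T_L)\le\mathbb E_{\pi_R}[H;A_R^{K,L}\cap T_L]\le(1+\epsilon)\,\pi_R(A_R^{K,L})+CL^\theta\,\mathbb E[H^2;H>1+\epsilon]^{1/2}.$$

For $q=\sqrt L\ge\max(m,2)$, Proposition 1(2) gives

$$\log\mathbb EH^q=\mathbb P_V(J)\big(L[(1+m/L)^q-1]-qm\big)\le m^2 .$$

Hence $\mathbb E[H^2;H>1+\epsilon]\le e^{m^2}(1+\epsilon)^{2-\sqrt L}$, which decays faster than any power of $L$. Let $R\to\infty$, then $L\to\infty$ using Lemma 11(1), and finally $\epsilon\to0$. ∎

*Proof of Theorem 5.*

**Step 1: Subsequential limits.** Let $R_n\to\infty$. For $E\in\mathcal F_\ell$ and $L\ge\ell$, Lemma 11(3) gives

$$\pi_R(E)\le\pi_R(T_L^c)+CL^\theta\,\mathbb P(E)^{1/2}.$$

By Lemma 11(1), the densities of $\pi_{R_n}$ on $\mathcal F_\ell$ are therefore uniformly integrable. Apply the Dunford–Pettis theorem for each integer $\ell$, take a diagonal subsequence, and use Kolmogorov's extension theorem. We obtain a law $\pi$ on configurations such that $\pi_{R_n}\to\pi$ setwise on every $\mathcal F_\ell$. It satisfies

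$$\pi(f\ge0\text{ on }\mathbb R^d)=1,\qquad\lim_{A\to\infty}\limsup_{\ell\to\infty}\pi(W_\ell>Aa_\ell)=0,\tag{17}$$

the second property by Lemma 11(2). By Lemma 12, $f(x)/\|x\|\to\infty$ almost surely under $\pi$.

**Step 2: Passing constraints to the limit.** Fix an integer $\ell\ge1$. Write a configuration as $(\xi,\zeta)$, where $\xi$ consists of the cone and the near neurons and $\zeta$ of the far neurons. Write $f_{\xi,\zeta}$ for its function $f$. Let $P_\ell$ be the unconditioned law of $\xi$, and let $\xi'\sim P_\ell$ be independent of $(\xi,\zeta)$.

Let $f'$ denote either $s$ or $f_{\xi',\zeta}$. Let $G$ be a bounded function of $\xi'$ and of the $\mathcal F_j$-part of the configuration, for some $j$. We claim that

$$\mathbb E_{\pi_{R_n}\otimes P_\ell}[G;f'\ge0\text{ on }R_n\Omega]\ \longrightarrow\ \mathbb E_{\pi\otimes P_\ell}[G;f'\ge0\text{ on }\mathbb R^d].\tag{18}$$

If both domains are replaced by $B_L$, this follows from Step 1. On the right side, the error of that replacement vanishes as $L\to\infty$.

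For the left side, note that $|f(x)-f'(x)|\le\Lambda\|x\|$, where $\Lambda$ is the sum of the absolute weights in $\xi$ and $\xi'$. So, once $R_n\ge L$, the replacement changes the event only if $\Lambda>K$ or $A_{R_n}^{K,L}$ fails. The probability of $\{\Lambda>K\}$ tends to $(\pi\otimes P_\ell)(\Lambda>K)$. Letting $n$, $L$, and $K$ tend to infinity in this order, Lemma 12 proves (18).

**Step 3: Invariance under resampling.** Put $Z(\zeta)=P_\ell(\xi':f_{\xi',\zeta}\ge0\text{ on }\mathbb R^d)$. If $f_{\xi,\zeta}\ge0$ on $\mathbb R^d$, then

$$s_{\ell,\infty}(x)\ge-W_\ell\|x\|\qquad\text{for all }x.\tag{19}$$

By (10), any sufficiently rich set of near neurons then makes $s$, and hence $f$, nonnegative. In particular, $Z(\zeta)>0$. We can thus define a Markov kernel $\mathcal K_\ell$ on $\{f\ge0\}$ that keeps $\zeta$ and resamples $\xi$ from $P_\ell$ conditioned on $f_{\xi,\zeta}\ge0$.

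By the definition of $\pi_R$, the measure

$$\mathbf 1\{f_{\xi',\zeta}\ge0\text{ on }R\Omega\}\ \pi_R(d\xi,d\zeta)\,P_\ell(d\xi')$$

is symmetric in $\xi$ and $\xi'$. By (18), so is the corresponding measure with $\pi$ and $\mathbb R^d$ in place of $\pi_R$ and $R\Omega$. Integrating $\mathbf 1_E(\xi,\zeta)/Z(\zeta)$ against it and using the symmetry gives

$$\pi=\pi\mathcal K_\ell\qquad\text{for every integer }\ell\ge1.\tag{20}$$

The kernel always gives positive probability to $\{s\ge0\}$. Therefore

$$\gamma:=\pi(s\ge0\text{ on }\mathbb R^d)>0 .$$

**Step 4: Uniqueness.** We show that at most one law satisfies (17) and (20). Suppose that $\pi\ne\pi'$ both do, and let $\Delta^\pm$ be the Jordan parts of $\pi-\pi'$. Then $\pi-\pi'=\Delta^+\mathcal K_\ell-\Delta^-\mathcal K_\ell$. Minimality of the Jordan decomposition gives $\Delta^\pm\le\Delta^\pm\mathcal K_\ell$, and equality holds because the masses agree.

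The normalized measures $\pi^\pm$ are thus mutually singular and invariant under every $\mathcal K_\ell$. They are dominated by a multiple of $\pi+\pi'$. So, by (17), there is $A\ge1$ such that $\pi^\pm(W_\ell\le Aa_\ell)\ge1/2$ for all large $\ell$.

Consider the $\mathcal F_\ell$-events

$$D_\ell=\{f\ge0\text{ on }B_\ell\},\qquad G_\ell=D_\ell\cap\{s_{0,\ell}(x)\ge Aa_\ell\|x\|\text{ for }\|x\|\ge\ell\}.$$

Both conditions defining $G_\ell$ are preserved by adding positive neurons and by deleting negative ones. The Harris inequality, applied conditionally on $\phi$, and Lemma 9 give $P_\ell(G_\ell)\ge c_AP_\ell(D_\ell)$.

If $f_{\xi,\zeta}\ge0$ and $W_\ell\le Aa_\ell$, then (19) shows that

$$G_\ell\subset\{\xi':f_{\xi',\zeta}\ge0\text{ on }\mathbb R^d\}\subset D_\ell .$$

By invariance, for every $E\in\mathcal F_\ell$ and all large $\ell$,

$$\pi^\pm(E)\ge\frac{P_\ell(E\cap G_\ell)}{2P_\ell(D_\ell)} .$$

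It follows that $\pi^+(E)+\pi^-(E^c)\ge c_A/2$ on the algebra $\bigcup_\ell\mathcal F_\ell$. By approximation, the same bound holds for all measurable $E$. This contradicts mutual singularity.

**Step 5: Conclusion.** Conditions (17) and (20) involve neither the subsequence nor $\Omega$. Hence $\pi_R\to\pi$ along the full family, and $\pi$ and $\gamma$ depend only on $d$ and $\mathbb P_V$.

Since $\phi\ge0$, we have

$$\mathbb P(s\ge0\text{ on }R\Omega)=\mathbb P(A_R)\,\pi_R(s\ge0\text{ on }R\Omega).$$

By (18) with $f'=s$ and $G=1$, the last factor tends to $\gamma$. Theorem 4 now gives item 1.

For item 2, apply (18) with $f'=s$ and $G=\mathbf 1\{\eta\in E\}$. The limit $\mathbb P^\uparrow$ is the law of $\eta$ under $\pi(\,\cdot\mid s\ge0\text{ on }\mathbb R^d)$. Superlinear growth follows from Step 1, because $\phi$ is Lipschitz. ∎
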